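# A sharp comparison of continuous steepest descent paths and trust-region steps in convex and non-convex regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the continuous steepest descent path

$$\frac{dx}{dt}=-\nabla f(x)$$

of a twice continuously differentiable function reaches the boundary of a ball of radius $\Delta$ around its starting point. How much of the largest decrease $D^*$ available in the ball can it have missed? For convex $f$ we show that the sharp answer is about 5.62%, the worst path being a logarithmic spiral. If the Hessian eigenvalues in the ball are at least $-\lambda$, where $\lambda\ge0$, the loss is at most $\max\{D^*/10,\ \lambda\Delta^2/2\}$. This is sharp whenever $D^*/10\le\lambda\Delta^2/2\le D^*$. For milder non-convexity the worst case reduces to a maximization over a one-parameter family of explicit spirals. We also find the exact worst case for Behrman's step on a quadratic model, given a bound on the step parameter times the negative curvature.

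**Keywords:** Non-convex optimization, continuous steepest descent path (CSDP), trust region, curvilinear search, worst-case analysis.

## 1 Introduction and overview of the paper

There are two established ways of moving through a region where Newton's method cannot be relied upon. One is to follow the continuous steepest descent path (CSDP), and the other is to move to the lowest point of a trust region. Bartholomew-Biggs, Beddiaf and Christianson [3] test curvilinear searches of both kinds. Behrman's method [4] follows the exact CSDP of a quadratic model. Their own method, Nimp1, uses an implicit Euler step which, as in Higham's method [7], minimizes the model over a ball. The two perform much alike, with Nimp1 slightly ahead.

This finding suggests a question about the paths themselves. For the same displacement, how far can the CSDP fall behind the trust-region step, and how does the answer depend on the amount of non-convexity? The CSDP uses only local information and may bend a long way from the best point in the ball. One might therefore expect the answer to depend on conditioning or on the number of variables.

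The sharp bounds depend on neither, and they do not require the function to be quadratic. In a convex region a CSDP which reaches the boundary of the ball has collected more than 94.3% of the best decrease, and we determine the exact constant. In a non-convex region there is a second source of loss, because the path may ignore a direction of negative curvature. The two losses do not simply add. Once the second can amount to one tenth of the best decrease, it accounts for the whole of the worst case.

These results concern the decrease achieved over a given distance. They do not predict the iteration counts of complete algorithms.

Section 2 states the problem and discusses earlier work. In section 3 we reduce it exactly to a problem about one scalar function, which is treated for convex regions in section 4 and for non-convex regions in section 5. Section 6 returns to the quadratic model and shows that, in the parameter range used in [3], Behrman's step obtains at least 7/8 of the model decrease of any Nimp1 step of the same length. The final section contains our conclusions.

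## 2 Steepest descent paths and trust regions

We write $g$ and $G$ for the gradient and Hessian of $f$, and $x(t)$ for the CSDP with $x(0)=x_0$. Let $B\subset R^n$ be the closed Euclidean ball with centre $x_0$ and radius $\Delta>0$.

**Assumption 1:** $f$ is twice continuously differentiable, and the eigenvalues of $G(x)$ are at least $-\lambda$ for all $x\in B$, where $\lambda\ge0$.

**Assumption 2:** The CSDP reaches the boundary of $B$, and first does so at $t=T$.

The two decreases to be compared are

$$D=f(x_0)-f(x(T)),\qquad D^*=f(x_0)-\min_B f .$$

Clearly $0<D\le D^*$. For $0\le\kappa\le1$ we define the worst relative loss

$$\ell(\kappa)=\sup\left\{\frac{D^*-D}{D^*}\ :\ \tfrac12\lambda\Delta^2\le\kappa D^*\right\},\tag{1}$$

where the supremum is over all dimensions and all problems satisfying Assumptions 1 and 2. The convex case is $\kappa=0$.

Fractions of optimal decrease are a standard measure of the quality of a trust-region step [6]. For instance, Yuan [15] proves that truncated conjugate gradients obtain at least one half on a strictly convex quadratic. In statistics, Ali, Kolter and Tibshirani [1] compare the risk of the CSDP of a least-squares function with that of ridge regression. Wu et al. [14] and Paik et al. [10] compare gradient descent with penalized minimization for smooth convex functions. The continuous form of their main tool gives $D^*-D\le\Delta^2/(2T)$. Since $\Delta^2\le TD$ by the Cauchy–Schwarz inequality, this yields $D\ge\frac23D^*$.

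The closest work is the recent preprint [12], which makes the equal-radius comparison for projected gradient descent on convex functions. It shows by a quadratic example that a strict gap persists in the gradient-flow limit. Theorem 4.1 below gives the largest possible size of that gap. We know of no earlier determination of $\ell(0)$, and of no study of $\ell(\kappa)$ for $\kappa>0$.

Our starting point, inequality (5) below, is the usual variational inequality for gradient flows [2]. We combine it with a measure of the angle which the path sweeps around the best point in the ball. Logarithmic spirals are already known to be extremal in a different problem, concerning the length of planar descent curves [8, 9].

## 3 Reduction to a scalar problem

For $u\ge0$ let

$$A(u)=\arccos\left(\tfrac12e^{-u}\right).$$

This function increases from $\pi/3$ towards $\pi/2$. It satisfies $A'=\cot A$ and is therefore concave.

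A *profile* is a measurable function $a:[0,S]\to[0,1]$, where $S>0$ is arbitrary. With it we associate

$$u(s)=\int_0^s a,\qquad \phi(s)=\int_0^s\sqrt{a(1-a)} .$$

The profile is *admissible* if

$$\phi(S)\ge A(u(S)).\tag{2}$$

Its *value* is

$$V=e^{-S}\left(1+\kappa\int_0^S e^{s-2u(s)}\,ds\right).\tag{3}$$

Equivalently $V=E(S)$, where

$$\frac{dE}{ds}=\kappa e^{-2u}-E,\qquad E(0)=1.\tag{4}$$

Let $V^*(\kappa)$ be the supremum of $V$ over admissible profiles. Each $V$ is affine in $\kappa$ with slope in $[0,1]$, so $V^*$ is convex and Lipschitz continuous. Also $V^*(\kappa)\ge\kappa$, because the constant profile $a=4/S^2$ is admissible for large $S$ and its value tends to $\kappa$.

**Theorem 3.1:** $\ell(\kappa)=V^*(\kappa)$ for $0\le\kappa\le1$. The supremum in (1) is unchanged if only infinitely differentiable functions of two variables are allowed.

The proof occupies the next two subsections.

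### 3.1 From a path to a profile

Rescaling $x$ and $f$ changes only the speed with which the rescaled CSDP is traced. We may therefore take $\Delta=D^*=1$ and $\lambda\le2\kappa$. Let $y$ minimize $f$ over $B$ and put

$$E(t)=f(x(t))-f(y),\qquad R(t)=\|x(t)-y\| .$$

Then $E(0)=1$, and we must show that $E(T)\le V^*(\kappa)$. We may suppose that $E(T)>\kappa$, so that $E>\kappa$ and $R>0$ throughout $[0,T]$.

Assumption 1, applied on the segment from $x(t)$ to $y$, gives

$$-R\frac{dR}{dt}=g^T(x-y)\ge E-\kappa R^2 .\tag{5}$$

The right-hand side is positive whenever $R\le1$. Since $R(0)\le1$, it follows that $R$ decreases and that $g^T(x-y)>0$ on $[0,T]$.

Let $\theta\in[0,\pi/2)$ be the angle between the direction of motion and $y-x$. Introduce a parameter $s\in[0,S]$ by

$$\frac{ds}{dt}=\frac{\|g\|}{R\cos\theta},\tag{6}$$

and take the profile $a=\cos^2\theta$. Since $dR/dt=-\|g\|\cos\theta$, we have $R=R(0)e^{-u}$.

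The unit vector $(x-y)/R$ has speed $\|g\|\sin\theta/R$ with respect to $t$, and hence speed $\sqrt{a(1-a)}$ with respect to $s$. Thus $\phi(S)$ is at least the angle $\omega$ between $x_0-y$ and $x(T)-y$. By the cosine rule,

$$R(0)^2+R(T)^2-2R(0)R(T)\cos\omega=1\ge R(0)^2 .$$

Hence $2\cos\omega\le R(T)/R(0)=e^{-u(S)}$, and the profile is admissible.

Finally, $dE/dt=-\|g\|^2$, so (5) and (6) give

$$\frac{dE}{ds}=-g^T(x-y)\le\kappa e^{-2u}-E .$$

Comparison with (4) shows that the final value of $E$ is at most $V$. Therefore $\ell\le V^*$.

### 3.2 From a profile to a function

Fix $\kappa<1$ and $v<V^*(\kappa)$. For arbitrarily small $\varepsilon>0$ we shall construct a smooth problem in two variables with

$$\Delta=1,\qquad\lambda=2\kappa,\qquad D\le1-v,\qquad D^*\ge1-\varepsilon .\tag{7}$$

This proves $\ell(0)\ge V^*(0)$, and also $\ell(\kappa_1)\ge V^*(\kappa)$ for every $\kappa_1\in(\kappa,1]$. The theorem then follows from the continuity of $V^*$.

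If $V^*(\kappa)=\kappa$ we use

$$f(\xi,\eta)=(1-\kappa)e^{-\xi/\delta^2}-\kappa\eta^2,\tag{8}$$

starting from the origin. The CSDP runs along the $\xi$-axis and reaches $(1,0)$ with $D<1-\kappa$. The decrease at $(\delta,\sqrt{1-\delta^2})$ tends to 1 as $\delta\to0$, which gives (7).

Otherwise, choose an admissible profile with $V>\max\{v,\kappa\}$. We modify it in three ways, each of which preserves this inequality.

1. Replace $a$ by its non-decreasing rearrangement. This leaves $u(S)$ and $\phi(S)$ unchanged and does not increase any $u(s)$, so it does not decrease $V$.
2. Stretch the interval $[0,S]$ by a factor $c$ slightly greater than 1. This makes (2) strict, since concavity and $A(0)>0$ give $A(cu)<cA(u)$. By approximation in $L^1$ we may then assume that $a$ is smooth and non-decreasing, with values in $(0,1)$.
3. If $\phi(S)>\pi/2$, truncate the profile where $\phi=\pi/2$. Then (2) is still strict. To see that $V$ does not decrease, note from (4) that $e^s(E-\kappa)$ is non-increasing and is positive at $S$. Thus $E>\kappa$ throughout, and $E$ is decreasing.

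Now consider the plane curve with polar coordinates $r=e^{-u(s)}$ and $\phi=\phi(s)$. It starts at $x_0=(1,0)$. It ends at a point where $r>2\cos\phi$, which is outside the unit ball around $x_0$. Along the curve define

$$\psi=\frac{E+\kappa r^2}{r},\qquad w=\psi-2\kappa r=\frac{E-\kappa r^2}{r}>0,\qquad m=\sqrt{\frac{1-a}{a}} .$$

Equation (4) gives $d\psi/ds=-w(1-a)$. Using primes for derivatives with respect to $\phi$, we obtain

$$r'=-\frac rm,\qquad\psi'=-wm,\qquad w'=-wm+\frac{2\kappa r}{m}.$$

Because $m'\le0$, it follows that

$$\psi+\psi''=w(1+m^2-m')>0 .\tag{9}$$

Extend the function in (9) to a smooth positive $2\pi$-periodic function $q$ with $\int_0^{2\pi}q(\phi)e^{i\phi}d\phi=0$. This is possible because the unused arc is longer than $\pi$: its directions positively span the plane, so the integral can be cancelled by adding non-negative bumps there. Solving $\psi+\psi''=q$ then extends $\psi$ to a smooth $2\pi$-periodic function.

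The function $F=r\psi(\phi)$ is now defined on the whole plane. It is continuous, and away from the origin its Hessian has eigenvalues $0$ and $q/r$. Hence $F$ is convex. Let $\chi$ be smooth, convex and non-decreasing, constant on $(-\infty,\varepsilon/2]$ and equal to the identity on $[\varepsilon,\infty)$. Put

$$f=\chi(F)-\kappa r^2 .$$

This function is smooth everywhere and satisfies Assumption 1 with $\lambda=2\kappa$.

For small $\varepsilon$ we have $f=F-\kappa r^2$ near the curve. On the curve, therefore, $f=E$, and $-\nabla f$ has radial and angular components $w(-1,m)$. The tangent to the curve has components $(r/m)(-1,m)$. So the curve is the CSDP of $f$, and $D\le1-V$. The origin belongs to the ball and $f(0)\le\varepsilon$, so $D^*\ge1-\varepsilon$. This establishes (7) and completes the proof. ∎

## 4 Convex regions

**Theorem 4.1:** The equation

$$2\cos\phi=e^{-\phi\tan(\phi/2)}$$

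has exactly one root $\phi_0\approx1.42395$ in $(\pi/3,\pi/2)$, and

$$\ell(0)=\exp\left(-\frac{2\phi_0}{\sin\phi_0}\right)\approx0.0562 .$$

Thus, under Assumptions 1 and 2 with $\lambda=0$, we have $D\ge(1-\ell(0))D^*$. The constant $1-\ell(0)\approx0.9438$ is best possible.

When $\kappa=0$ the value of a profile is $e^{-S}$, so the proof consists in minimizing $S$. Write $U=u(S)$. The Cauchy–Schwarz inequality gives $\phi(S)^2\le U(S-U)$. An admissible profile therefore has $U>0$ and

$$S\ge U+\frac{A(U)^2}{U}.\tag{10}$$

For each $U>0$, equality is attained by a constant profile.

Put $\phi=A(U)$, so that $U=-\log(2\cos\phi)$. The derivative of the right-hand side of (10) with respect to $\phi$ is

$$\frac{\tan\phi}{U^2}\left(U-\phi\tan\frac\phi2\right)\left(U+\phi\cot\frac\phi2\right).$$

The first bracket is negative at $\pi/3$ and tends to infinity at $\pi/2$. Its derivative is $(\tan\phi-\phi)/(1+\cos\phi)>0$. It therefore has a single zero $\phi_0$, which gives the minimum

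$$S_0=\phi_0\tan\frac{\phi_0}2+\phi_0\cot\frac{\phi_0}2=\frac{2\phi_0}{\sin\phi_0}\approx2.8789 .\qquad∎$$

In this case the function constructed in section 3.2 has a simple form near the path. It is $f=re^{-m\phi}$ with $m=\cot(\phi_0/2)$, and its CSDP is the spiral $r=e^{-\phi/m}$.

The bound also survives implicit Euler discretization, with no restriction on the step sizes.

**Theorem 4.2:** Let $f$ be convex and differentiable on $R^n$, and let $x_{k+1}=x_k-t_kg(x_{k+1})$ with $t_k>0$. If $\Delta=\|x_N-x_0\|>0$, then $f(x_0)-f(x_N)\ge(1-\ell(0))D^*$.

To prove this, let $y$ minimize $f$ over $B$, put $E_k=f(x_k)-f(y)$ and suppose that $E_N>0$. On the segment from $x_k$ to $x_{k+1}$, with unit direction $d$, let $P(x)=d^T(y-x)=R\cos\theta$. This quantity decreases at unit rate with arc length. Convexity gives

$$E_k-E_{k+1}\ge\|g(x_{k+1})\|\,\bigl(P(x_k)-P(x_{k+1})\bigr),\qquad 0<E_{k+1}\le\|g(x_{k+1})\|\,P(x_{k+1}).$$

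Hence $P>0$ on the segment and $E_k/E_{k+1}\ge P(x_k)/P(x_{k+1})$.

As in (6), let $ds$ be the element of arc length divided by $P$. The last ratio is then the exponential of the increase in $s$ over the segment, and so $E_N\le e^{-S}E_0$. The geometric argument of section 3.1 shows that $a=\cos^2\theta$ is an admissible profile. Therefore $S\ge S_0$. ∎

## 5 Non-convex regions

Example (8) shows that a path can lose almost $\frac12\lambda\Delta^2$ by ignoring a direction of negative curvature. The same mechanism underlies the saddle-point example in section 6 of [3]. We now show that, beyond a small threshold, nothing worse can happen.

**Theorem 5.1:** There is a constant $\kappa_0$, with $0.072<\kappa_0<0.1$, such that $\ell(\kappa)>\kappa$ for $0\le\kappa<\kappa_0$ and $\ell(\kappa)=\kappa$ for $\kappa_0\le\kappa\le1$. In particular, Assumptions 1 and 2 imply

$$D^*-D\le\max\left\{\tfrac1{10}D^*,\ \tfrac12\lambda\Delta^2\right\}.\tag{11}$$

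The proof begins by rewriting (3) as

$$V=\kappa+e^{-S}\bigl(1-\kappa(1+I)\bigr),\qquad I=\int_0^S\left(1-e^{-2u(s)}\right)e^s\,ds .\tag{12}$$

This identifies the threshold as $\kappa_0=1/(1+\inf I)$, the infimum being over admissible profiles. The constant profile with $U=1$ and $S=1+A(1)^2\approx2.92045$ has

$$1+I=e^S-\frac{S(e^{S-2}-1)}{S-2}<13.8 .$$

Hence $\kappa_0>0.072$. It remains to show that $I>9.2$ for every admissible profile.

Replacing $a$ by $\min\{a,1-a\}$ leaves $\phi$ unchanged and does not increase $u$. It therefore preserves admissibility and does not increase $I$. So we may assume that $a\le\frac12$. With $U=u(S)$, we then have $2U\le S$ and $u(S-\tau)\ge U-\tau/2$. Consequently

$$I\ge\int_0^{2U}(1-e^{\tau-2U})e^{S-\tau}d\tau=e^SW(U),\tag{13}$$

where

$$W(U)=1-(1+2U)e^{-2U}=\int_0^{2U}\tau e^{-\tau}d\tau .$$

If $U\ge0.9$, then $I\ge e^{S_0}W(0.9)>17.7\times0.537>9.2$.

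For smaller $U$ we use Jensen's inequality, which gives $W(U)\ge2U^2e^{-4U/3}$. Together with (10) and (13) this yields

$$\log\frac I2\ge2\log U+\frac{A(U)^2}{U}-\frac U3 .\tag{14}$$

The function $A^2$ is concave, since

$$(A^2)''=\frac{2\cot A\,(\sin A\cos A-A)}{\sin^2A}<0 .$$

Its values at $0$, $0.6$ and $0.9$ exceed $1.096$, $1.671$ and $1.866$ respectively. This gives two linear lower bounds.

* On $(0,0.6]$ we have $A^2\ge1.09+0.96U$. After this substitution the right-hand side of (14) is decreasing, and its value at $0.6$ exceeds $1.55$.
* On $[0.6,0.9]$ we have $A^2\ge1.28+0.65U$. After this substitution the right-hand side of (14) is least at $U=3-\sqrt{5.16}$, where it exceeds $1.53$.

In both cases $I>2e^{1.53}>9.2$, so $\kappa_0<0.1$.

To obtain (11), apply $\ell(\kappa)=\kappa$ with $\kappa=\max\{0.1,\lambda\Delta^2/(2D^*)\}$. If this number exceeds 1, then (11) follows from $D>0$. ∎

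Below the threshold, bending and negative curvature both contribute, and the logarithmic spiral is deformed.

**Theorem 5.2:** If $0<\kappa<\kappa_0$, the supremum $V^*(\kappa)=\ell(\kappa)$ is attained by a profile. The curve $r=e^{-u}$ of this profile has the polar equation $1/r=h(\phi)$, $0\le\phi\le\Phi$, where $h'>0$ and

$$h''-2\gamma h'+h=0,\qquad h(0)=1,\qquad h(\Phi)=\frac1{2\cos\Phi},\qquad\frac{h'(\Phi)}{h(\Phi)}=\tan\frac\Phi2 .\tag{15}$$

Here $\pi/3<\Phi<\pi/2$, and $\gamma>1$ is determined by $\Phi$.

For the proof we regard $du/ds=a$, $d\phi/ds=b$ as a control system, with $(a,b)$ in the disc $(a-\frac12)^2+b^2\le\frac14$ and terminal condition (2). Allowing $b<\sqrt{a(1-a)}$ does not change the supremum.

A profile with $V>\kappa$ has $I<1/\kappa$ by (12). On the other hand (10) gives $U>1/S$, so (13) implies $I\ge e^SW(1/S)$, which tends to infinity with $S$. Thus $S$ is bounded along a maximizing sequence. The control set is compact and convex and the controls enter linearly, so a maximizer exists by Filippov's theorem [5].

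With $S$ fixed at its optimal value, this control maximizes $\int e^{s-2u}ds$. Pontryagin's maximum principle [5] provides constants $\nu_0,\nu\ge0$, not both zero, and a function $\zeta$ with

$$\frac{d\zeta}{ds}=2\nu_0e^{s-2u},\qquad\zeta(S)=-\nu\cot A(u(S)),$$

such that $(a,b)$ maximizes $\zeta a+\nu b$ over the disc for almost every $s$. Moreover $\nu=0$ unless (2) holds with equality.

If $\nu=0$, then $\zeta<0$ for $s<S$ and so $a=b=0$, which is not admissible. Hence we may take $\nu=1$, and $\Phi=\phi(S)$ equals $A(u(S))$. Write $\zeta=-\cot\alpha$, where $0<\alpha\le\alpha(S)=\Phi$. The maximizing control is

$$a=\tfrac12(1-\cos\alpha),\qquad b=\tfrac12\sin\alpha .$$

Since $d(s-2u)/ds=\cos\alpha$, differentiation shows that $1/\sin\alpha+2\nu_0e^{s-2u}$ is a constant $\gamma>1$. It follows that

$$\frac{d\alpha}{d\phi}=2(\gamma\sin\alpha-1),\qquad\frac{du}{d\phi}=\tan\frac\alpha2 .$$

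With $h=e^u$, the function $c=h'/h=\tan(\alpha/2)$ therefore satisfies $c'=2\gamma c-1-c^2$. This gives (15).

Finally, when the equation for $c$ is integrated backwards from $c(\Phi)=\tan(\Phi/2)$, a positive solution decreases strictly as $\gamma$ increases. So at most one $\gamma$ gives $\int_0^\Phi c\,d\phi=-\log(2\cos\Phi)$. ∎

**Note** The solutions of (15) are combinations of $e^{m\phi}$ and $e^{\phi/m}$, where $m+1/m=2\gamma$. Thus, below the threshold, $\ell(\kappa)$ is obtained by maximizing (3) over the single parameter $\Phi$. We do not have a closed form for this maximum. A numerical evaluation indicates that $\kappa_0\approx0.073$, but only the bounds in Theorem 5.1 are claimed as proved.

## 6 A comparison of Behrman's method and Nimp1

We now consider the model $Q(p)=g^Tp+\frac12p^TGp$, with $g\ne0$ and with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Behrman's step is

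$$p(t)=-\int_0^te^{-\tau G}g\,d\tau,\qquad t>0 .$$

In this section $\Delta=\|p(t)\|$, $D=-Q(p(t))$ and $D^*=-\min_{\|p\|\le\Delta}Q(p)$. A Nimp1 step of length $\Delta$, when there is one, achieves the decrease $D^*$.

The curvilinear search in [3] controls non-convexity through the step parameter. Its Algorithm 3 keeps $1/t$ above $-\lambda_n$, so that $t\lambda_n\ge-1$. We therefore seek the worst case under a condition $t\lambda_n\ge-\sigma$. Define

$$\beta(z)=\frac z{e^z-1},\qquad H(\mu,z)=\frac{(\mu-\beta(z))^2}{(z+\mu)(z+2\beta(z))},$$

with $\beta(0)=1$. Note that $z+2\beta(z)=z\coth(z/2)>0$.

**Theorem 6.1:** For $\sigma\ge0$, the supremum of $(D^*-D)/D$ over all quadratic models and all $t>0$ with $t\lambda_n\ge-\sigma$ is

$$L(\sigma)=\inf_{\mu>\sigma}\ \sup_{z\ge-\sigma}H(\mu,z).$$

The proof uses the strong duality of the trust-region subproblem [13], in the form

$$D^*=\inf_{\mu>\max\{0,-\lambda_n\}}\ \tfrac12\left(g^T(G+\mu I)^{-1}g+\mu\Delta^2\right).$$

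Multiplying $Q$ by $t$, we may assume that $t=1$. In a basis of eigenvectors, the components of $p=p(1)$ satisfy $g_i=-(\lambda_i+\beta(\lambda_i))p_i$. Hence $D=\frac12\sum(\lambda_i+2\beta(\lambda_i))p_i^2$. The identity

$$\frac{(z+\beta)^2}{z+\mu}+\mu-(z+2\beta)=\frac{(\mu-\beta)^2}{z+\mu}$$

now gives

$$\frac{D^*-D}{D}=\inf_{\mu>\max\{0,-\lambda_n\}}\sum_iw_iH(\mu,\lambda_i),\qquad w_i=\frac{(\lambda_i+2\beta(\lambda_i))p_i^2}{2D}.\tag{16}$$

The weights $w_i$ are non-negative and sum to one, so (16) is at most $L(\sigma)$. Every such set of weights arises from some $g$.

For the converse take $c<L(\sigma)$. Since $H$ is convex in $\mu$, the sets $J_z=\{\mu>\sigma:H(\mu,z)\le c\}$, for $z\ge-\sigma$, are relatively closed intervals, and they have no common point. The set $J_{-\sigma}$ is compact because $\beta(-\sigma)>\sigma$. Hence finitely many of the intervals, and therefore two of them, have empty intersection. Call their indices $z_1$ and $z_2$.

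By the theorem of the alternative for convex inequalities [11, Theorem 21.1], there is $w\in[0,1]$ such that

$$wH(\mu,z_1)+(1-w)H(\mu,z_2)\ge c\quad\text{for all }\mu>\sigma .$$

The model with eigenvalues $z_1,z_2,-\sigma$ and weights $w,1-w,0$ then makes (16) at least $c$. ∎

**Theorem 6.2:** If $t\lambda_n\ge-1$, then Behrman's step satisfies $D\ge\frac78D^*$.

It is enough to show that $H(\frac43,z)\le\frac17$ for $z\ge-1$. With $z=2\xi$ and $C=\xi\coth\xi$ (so $C=1$ at $\xi=0$), this inequality reads

$$7\left(\tfrac43+\xi-C\right)^2\le4C\left(\xi+\tfrac23\right),\qquad\xi\ge-\tfrac12 .\tag{17}$$

Suppose first that $\xi\ge0$. From $\sinh\xi\le\xi e^{\xi^2/6}$ we obtain

$$C^2=\xi^2+\frac{\xi^2}{\sinh^2\xi}\ge1+\tfrac23\xi^2\ge\left(0.79+\tfrac12\xi\right)^2 .$$

Also $C\le1+\xi$, so $0<\frac43+\xi-C\le0.544+\frac12\xi$. Thus (17) follows from

$$7\left(0.544+\tfrac12\xi\right)^2\le4\left(0.79+\tfrac12\xi\right)\left(\xi+\tfrac23\right),$$

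which holds coefficient by coefficient.

If $-\frac12\le\xi\le0$, then $1\le C\le1+\xi^2/3\le\frac{13}{12}$. The left-hand side of (17) is therefore at most $7\max\{(\xi+\frac14)^2,(\xi+\frac13)^2\}$. This convex function lies below $4(\xi+\frac23)$ at both ends of the interval, and hence throughout it. ∎

Numerical evaluation gives $L(0)\approx0.032$ and $L(1)\approx0.116$. These values correspond to worst-case fractions of about 97% for convex models and about 90% over the whole range used in [3]. They are consistent with the close agreement reported there between the two methods.

## 7 Conclusions

We have characterized the worst loss of a continuous steepest descent path against the best point at no greater distance, given a lower bound on the Hessian eigenvalues in the ball. For convex functions the loss is at most about 5.62%. This constant is sharp and also bounds the loss of implicit Euler iterates with arbitrary step sizes. For non-convex functions the loss never exceeds the larger of $D^*/10$ and $\lambda\Delta^2/2$. Any advantage of a trust-region step beyond ten per cent is therefore bounded by what negative curvature alone can supply.

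Two matters remain. We have located the threshold $\kappa_0$ rigorously only between $0.072$ and $0.1$. Also, Theorem 4.2 is restricted to convex functions, and it would be useful to know for which step sizes the implicit Euler iterates satisfy (11).
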